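# Optimal Dimension-Free Gains for the Extension of Coupled Multi-Agent Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online abstractions of coupled multi-agent systems use an auxiliary vector field, which extends an agent's dynamics from a product of overapproximated reachable sets. The admissible discretizations depend on its Lipschitz constants in the separate variables, which we call gains. We determine how much these gains must grow under extension. For $k\ge2$ variables, growth factors $K_0,\dots,K_{k-1}$ can be guaranteed for all dynamics, all sets and all state dimensions if and only if $\sum_jK_j^{-2}\le1$. The condition is necessary even when only the agent's own state leaves its set; the examples which show this have large dimension. In each fixed dimension $n\ge2$, extension in the own state from a bounded open set is lossless for all dynamics exactly when the set has convex closure. As an application, we obtain a time step bound which needs the gains only on the overapproximations.

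## 1. Introduction

High level plans for a team of dynamic agents are usually computed on finite models, called abstractions. The size of these models is governed by the time step and the cells of a discretization, which depend in turn on Lipschitz constants of the dynamics. It is therefore desirable to evaluate such constants only where the agents can be found.

The online abstractions of Boskos and Dimarogonas [3] pursue this goal over a finite horizon. The dynamics $f_i$ of each agent are restricted to a product of overapproximated reachable sets and extended to an auxiliary vector field $g_i$ through Kirszbraun's theorem [9]. The discretization depends on two Lipschitz constants, or *gains*, of $g_i$, one for the agent's own state and one for its neighbors. These are taken from $f_i$ on an inflated set, as they are in the later work [4], and can be arbitrarily larger there. Since $g_i$ may be chosen freely outside the product, we ask whether it can inherit the gains that $f_i$ has on the product itself, and if not, how much is lost.

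Kirszbraun's theorem preserves a single constant. Several gains define a metric of $\ell_1$ type, and Johnson and Lindenstrauss [7] showed that Hilbert valued extension from subsets of $\ell_1^k$ incurs a loss which is unbounded in $k$. Their sets are not products, and this matters: on products of subsets of the line, multilinear interpolation is lossless. Closest to our question are the works of Kopecká [10] and Ciosmak [6] on the dependence of Kirszbraun extensions on the data, where [6] gives the sharp modulus of continuity, which is of square root type. We know of no earlier determination of the optimal gains on product sets.

We prove that factors $K_j$ can be guaranteed in all dimensions exactly when $\sum_jK_j^{-2}\le1$. The best common factor for $k$ variables is thus exactly $\sqrt k$, even if just one variable is extended. Sufficiency is a routine rescaling of Kirszbraun's theorem, and our contribution is the converse. We also characterize the bounded open sets which allow lossless extension in a fixed dimension, and derive consequences for the time step of [3] and for small gain conditions.

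Graphs are a familiar source of obstructions to Lipschitz extension (see [11]). Our construction borrows Ball's Markov type inequality [2], the homology covers of Arzhantseva, Guentner and Špakula [1], the idea behind Brooks' counting quasimorphisms [5], and a variance estimate in the spirit of Kipnis and Varadhan [8].

Section 2 collects notation and tools. Section 3 formulates the problem and treats sufficiency and the role of convexity. The worst case couplings are built in Section 4, the main theorem and its consequences follow in Section 5, and Section 6 concludes.

## 2. Preliminaries and Notation

We write $|\cdot|$ for Euclidean and Hilbert norms, $B(R)$ for the closed ball of radius $R$ about the origin, $\|\cdot\|$ for the $L^2$ norm on a probability space, and $t_+:=\max\{t,0\}$. A domain is a nonempty connected open set. Throughout, $k\ge2$ and $J:=\{0,\dots,k-1\}$. The girth of a graph is the length of its shortest cycle. A path is *reduced* if it never traverses an edge twice in succession.

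**Definition 2.1.** Let $A_j$, $j\in J$, be nonempty subsets of Euclidean spaces. A map $f$ on $\prod_jA_j$ has *gains* $(L_j)_{j\in J}$ if it is $L_j$-Lipschitz in the $j$-th variable whenever the others are fixed. Equivalently, $|f(x)-f(y)|\le\sum_jL_j|x_j-y_j|$ for all $x,y$.

We use three classical facts.

- *Kirszbraun's theorem* [9]. An $L$-Lipschitz map from a subset of a Euclidean space to a Euclidean space has an $L$-Lipschitz extension to the whole space.

- *Schoenberg's embedding* [12]. For each $\Lambda>0$, a Euclidean space admits a map $\Theta$ into a Hilbert space with
$$|\Theta(v)|=\Lambda,\qquad |\Theta(v)-\Theta(v')|^2=2\Lambda^2\big(1-e^{-|v-v'|^2/(2\Lambda^2)}\big).\tag{2.1}$$
In particular, $\Theta$ is 1-Lipschitz.

- *Markov type* [2]. Let $(Z_t)$ be the simple random walk on a finite regular graph, with $Z_0$ uniform. Every Hilbert valued map $F$ on the vertices satisfies
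$$\mathbb E|F(Z_d)-F(Z_0)|^2\le d\,\mathbb E|F(Z_1)-F(Z_0)|^2,\qquad d\ge1.\tag{2.2}$$

**Lemma 2.2.** *Let $Y$ be a finite subset of a Euclidean space, $E,\eta>0$, and $Y'\subset Y$ a maximal subset with mutual distances at least $E/\eta$. Suppose that a Euclidean valued map $b$ satisfies $|b(y)-b(y')|\le L|y-y'|+E$ on $Y$. Then $b$ is $(L+\eta)$-Lipschitz on $Y'$. Moreover, some $(L+\eta)$-Lipschitz map differs from $b$ on $Y$ by at most $E+(2L+\eta)E/\eta$.*

*Proof.* Distinct points of $Y'$ satisfy $E\le\eta|y-y'|$, which gives the first claim. For the second, extend $b|_{Y'}$ by Kirszbraun's theorem and use that every point of $Y$ is within $E/\eta$ of $Y'$. ∎

## 3. Extension of the Agents' Dynamics

Consider the forward complete system
$$\dot x_i=f_i(x_i,\mathbf x_j)+v_i,\qquad x_i\in\mathbb R^n,\quad |v_i|\le v_{\max}(i),\tag{3.1}$$
where $f_i$ is locally Lipschitz and $\mathbf x_j$ stacks the states of the neighbors $j\in\mathcal N_i$. Let $\mathcal R_i$ be bounded open overapproximations of the reachable sets over $[0,T]$, as in [3]. Let $|f_i|\le M(i)$ on $\mathcal R_i\times\prod_{j\in\mathcal N_i}\mathcal R_j$, and put $\mathbf M(i):=(\sum_{j\in\mathcal N_i}(M(j)+v_{\max}(j))^2)^{1/2}$.

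Suppose that each $g_i$ is globally defined, agrees with $f_i$ on this product, is bounded by $M(i)$, and has gains $\bar L_0(i)$ in $x_i$ and $\bar L_1(i)$ in $\mathbf x_j$. Let $\lambda(i)\in(0,1)$ be the fraction of the input reserved for planning. By [3, Theorem 5.1], whose proof uses only the gains of $g_i$, all sufficiently fine compliant cell decompositions give a well posed discretization if
$$\delta t<\frac{(1-\lambda(i))v_{\max}(i)}{\bar L_0(i)\lambda(i)v_{\max}(i)+\bar L_1(i)\mathbf M(i)}\quad\text{for all }i.\tag{3.2}$$
Here the time step $\delta t$ divides $T$ and is below the design bound $\tau$ of [3].

We now focus on one agent and let the index $0$ denote its own state. The remaining variables may be individual neighbors or groups of them.

**Definition 3.1.** Let $A_0\subset\mathbb R^n$ be nonempty, bounded and open. A tuple $K\in(0,\infty)^k$ is *attainable on $A_0$* if the following holds for all nonempty bounded open $A_1,\dots,A_{k-1}\subset\mathbb R^n$ and all $L\in(0,\infty)^k$. Every $f:\prod_jA_j\to\mathbb R^n$ with gains $(L_j)$ has an extension to
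$$\mathbb R^n\times A_1\times\dots\times A_{k-1}\tag{3.3}$$
with gains $(K_jL_j)$. The tuple is *universal* if it is attainable on every such $A_0$, for every $n$.

The maps $f(x)=x_j$ show that attainable tuples satisfy $K_j\ge1$. The next result provides extensions in all variables at once. Compare the use of an auxiliary variable in [6, 10].

**Proposition 3.2.** *Let $\sum_jK_j^{-2}\le1$. Every $\mathbb R^n$-valued map $f$ with positive gains $(L_j)$ on a product of subsets of Euclidean spaces extends to the product of these spaces with gains $(K_jL_j)$. If $|f|\le M$, the extension can be chosen with the same bound.*

*Proof.* By the Cauchy–Schwarz inequality, $\sum_jL_j|x_j|\le(\sum_jK_j^2L_j^2|x_j|^2)^{1/2}$. The right hand side is a Euclidean norm for which $f$ is 1-Lipschitz. Apply Kirszbraun's theorem and, if $|f|\le M$, project the values onto $B(M)$. ∎

This bound makes the neighbor gains blow up like $(K_0-1)^{-1/2}$ as $K_0\to1$. The blow-up occurs whenever the closure of $A_0$ is not convex, already for planar agents.

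**Proposition 3.3.** *Let $A_0\subset\mathbb R^n$ be nonempty, bounded and open.*

*(i) If $n=1$ or $\overline{A_0}$ is convex, then $(1,\dots,1)$ is attainable on $A_0$.*

*(ii) Otherwise there is $c=c(A_0)>0$ such that every tuple attainable on $A_0$ satisfies $K_0^{-2}+cK_j^{-2}\le1$ for all $j\ge1$.*

*Proof of (i).* Extend to $\overline{A_0}$ by continuity. If $n=1$, interpolate linearly across the gaps. Then compose with the nearest point projection onto the convex hull of $\overline{A_0}$. The gain in $x_0$ is preserved. So are the other gains, since the new values are convex combinations of old ones, with nodes and weights depending only on $x_0$.

*Proof of (ii).* Some segment with endpoints in $A_0$ leaves $\overline{A_0}$. After a similarity we may assume that $A_0\subset B(1)\setminus B(r)$ and $\alpha e_1,-\beta e_1\in A_0$, where $r,\alpha,\beta\in(0,1)$. Put $e_\pm:=\cos\vartheta\,e_1\pm\sin\vartheta\,e_2$. Fix $0<\vartheta_0\le r^2/2688$ such that $\alpha e_\pm,-\beta e_\pm\in A_0$ for all $0<\vartheta\le\vartheta_0$.

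*STEP 1: Two maps which are close on $A_0$.* For $x\in B(1)$, let $s_\pm(x)$ be the distance from $x$ to the line $\mathbb Re_\pm$. The lines meet at angle $2\vartheta$, so
$$|s_+-s_-|\le2\vartheta,\qquad s_++s_-\ge\vartheta|x|.\tag{3.4}$$
Define
$$\varphi_\pm:=(r\vartheta/4-s_\pm)_+,\qquad \chi:=\min\{1,(2|x|/r-1)_+\},$$
$$\psi_+:=\varphi_+-\chi\varphi_-,\qquad\psi_-:=\chi\varphi_+-\varphi_-.$$
Let $p_\pm(x)$ be the number $\langle x,e_\pm\rangle(1-s_\pm^2/8)$, truncated to the interval of radius $7\vartheta^2$ about $\langle x,e_1\rangle$. Set
$$F_\pm:=p_\pm e_1+\tfrac r{48}\psi_\pm e_2.$$
On $A_0$ we have $\chi=1$, and hence $|F_+-F_-|\le14\vartheta^2$ there.

Since $|\langle x,e_\pm-e_1\rangle|\le\vartheta^2/2+\vartheta s_\pm$, no truncation occurs where $s_\pm<4\vartheta$. By (3.4), $\chi\varphi_\mp\ne0$ implies $s_\pm>r\vartheta/4$. Consequently
$$F_\pm(te_\pm)=te_1\pm\tfrac{r^2\vartheta}{192}e_2,\qquad|t|\le1.\tag{3.5}$$

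*STEP 2: Both maps are 1-Lipschitz on $B(1)$.* We bound the derivative of the Lipschitz map $F_+$ almost everywhere; the other case is symmetric. Write $s=s_+$. Where $s>3\vartheta$, the function $\psi_+$ vanishes by (3.4).

Consider a direction $\mu e_++v$ with $v\perp e_+$. The squared derivative of the untruncated $p_+$ in this direction is at most
$$\big((1-s^2/8)|\mu|+s|v|/4\big)^2\le(1-s^2/8)\mu^2+|v|^2/2.\tag{3.6}$$
Thus $p_+$ is a median of three 1-Lipschitz functions, which settles the region $s>3\vartheta$.

Now let $s<4\vartheta$. We have $|\nabla\psi_+|\le3$. The derivative of $\psi_+$ along $e_+$ vanishes almost everywhere on $\{\chi\varphi_-=0\}$. Elsewhere its modulus is at most $2\vartheta+\vartheta/2\le12s/r$. The squared derivative of $\frac r{48}\psi_+$ is therefore at most
$$(s|\mu|/4+|v|/16)^2\le s^2\mu^2/8+|v|^2/2.$$
Adding (3.6) gives $\mu^2+|v|^2$, as required.

*STEP 3: Their extensions are far apart.* Let $A_j$ contain $0$ and $e_1$, and put
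$$f:=\theta F_+(x_0)+(1-\theta)F_-(x_0),\qquad\theta:=\min\{1,|x_j|\}.$$
This map has gains $L_0=1$ and $L_j=14\vartheta^2$, and it ignores the other variables, which we fix. Let $g$ be an extension as in Definition 3.1, and let $z_+,z_-$ be its values at $x_0=0$ for $x_j=e_1$ and $x_j=0$, respectively. By (3.5),
$$|z_\pm-F_\pm(0)|^2=\frac{\beta|z_\pm-F_\pm(\alpha e_\pm)|^2+\alpha|z_\pm-F_\pm(-\beta e_\pm)|^2}{\alpha+\beta}-\alpha\beta\le(K_0^2-1)\alpha\beta.$$
Hence $r^2\vartheta/96\le2\sqrt{K_0^2-1}+14K_j\vartheta^2$. Taking $\vartheta=\vartheta_0/K_j$ yields $K_0^2\ge1+2cK_j^{-2}$, with $2c:=(r^2\vartheta_0/384)^2$. The claim follows because $1/(1+t)\le1-t/2$ on $[0,1]$. ∎

**Remark 3.4.** Whitney's extension operator [13, Chapter VI] takes convex combinations whose nodes and weights do not depend on the map, and it increases Lipschitz constants by a factor $C_n$ depending only on $n$. Thus $(C_n,1,\dots,1)$ is attainable on every $A_0\subset\mathbb R^n$. A full converse to Proposition 3.2 must therefore use unbounded dimensions.

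## 4. Design of the Worst Case Couplings

Fix positive numbers $a_j$, $j\in J$, with sum one, and $\eta\in(0,1/4]$. In this section $i$ and $j$ both range over $J$, whose elements we call *colors*. The letter $C$ denotes constants that **depend only on $a$ and $\eta$** and may change from line to line.

We will construct a finite graph with colored edges, carrying maps $x_i$ and $h$. An edge of color $j$ moves $x_j$ by $a_j$ and hardly moves the other $x_i$. The displacement of $h$ is at most about $\sum_i|\Delta x_i|$ on every short path, and about this large on a random one. By (2.2), a map with small gains cannot keep pace with $h$. The remaining task is to turn $h$ into a map on a whole product set.

Let $w_{ij}:=1$ if $i=j$ and $w_{ij}:=\eta^2$ otherwise. For a word $I=j_1\cdots j_d$ of colors, put
$$w_i(I):=\sum_{t=1}^dw_{ij_t},\qquad\rho_i(I):=a_i\sqrt{w_i(I)}.$$

The increments of $h$ will be those of a particle on $\mathbb Z$. Set $\varepsilon:=\eta/\sum_ia_i^{-1}$ and $\sigma:=\sqrt{k/(2\varepsilon)}$. Let $\kappa_i$ be the involution of $\mathbb Z$ which exchanges $y$ and $y+1$ for all $y\equiv i\pmod k$. A *random move of color $j$* equals $\kappa_i$ with probability $\varepsilon w_{ij}/a_i$, for each $i$, and is the identity otherwise. It differs from the identity with probability at most $\eta$.

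For a probability vector $\gamma$, define $u_\gamma:\mathbb Z\to\mathbb R$ by $u_\gamma(0)=0$ and
$$u_\gamma(y+1)-u_\gamma(y)=\sigma\gamma_i\quad\text{for }y\equiv i\pmod k.$$
Given $I$, take independent moves $\pi_t$ of colors $j_t$, and an integer $U_0$ whose residue modulo $k$ is uniform and independent of them. Define
$$U_t:=\pi_tU_{t-1},\qquad D_t:=u_a(U_t)-u_a(U_{t-1}),\qquad S(I):=\Big\|\sum_{t=1}^dD_t\Big\|.$$
The law of $(D_t)$ depends only on $I$, and $|D_t|\le\sigma$.

**Lemma 4.1.** *There is $q=q(a,\eta)\in(0,1)$ such that the following hold for all $d\ge1$.*

*(i) For every word of length $d$ and all $s<t$, we have $|\mathbb ED_sD_t|\le\sigma^2q^{t-s-1}$.*

*(ii) For every word $I$ of length $d$, we have $S(I)\le(1+\eta)\sum_i\rho_i(I)+2\sigma$.*

*(iii) The average of $S(I)^2$ over all words of length $d$ is at least $d/k$.*

*Proof of (i).* The moves induce involutions of $\mathbb Z_k$, so $U_t\bmod k$ is uniform and independent of the moves. The transition matrix $P_j$ on $\mathbb Z_k$ of a move of color $j$ is symmetric and irreducible, with diagonal entries at least $3/4$. Its spectrum therefore lies in $[1/2,1]$, and its norm on functions of mean zero is at most some $q\in(0,1)$.

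For any $\gamma$, let $D_t^\gamma:=u_\gamma(U_t)-u_\gamma(U_{t-1})$ and $\xi_t(y):=\mathbb E[u_\gamma(\pi_ty)-u_\gamma(y)]$, a function on $\mathbb Z_k$. Since $\pi_t$ is an involution,
$$\mathbb E[D^\gamma_t\mid U_{t-1}\equiv y]=\xi_t(y),\qquad\mathbb E[D^\gamma_t\mid U_t\equiv y]=-\xi_t(y).$$
Thus $\xi_t$ has mean zero. The Markov property gives, for $s<t$,
$$\mathbb ED^\gamma_sD^\gamma_t=-\langle\xi_t,P_{j_{t-1}}\cdots P_{j_{s+1}}\xi_s\rangle,\tag{4.1}$$
where the inner product refers to the uniform probability on $\mathbb Z_k$. Taking $\gamma=a$ proves (i).

*Proof of (ii).* Let $\zeta_0:=0$ and $\zeta_t:=P_{j_t}\zeta_{t-1}+\xi_t$. With $P=P_{j_t}$,
$$\begin{aligned}\|\zeta_t\|^2\le\langle\zeta_t,P^{-1}\zeta_t\rangle&=\langle\zeta_{t-1},P\zeta_{t-1}\rangle+2\langle\xi_t,\zeta_{t-1}\rangle+\langle\xi_t,P^{-1}\xi_t\rangle\\&\le\|\zeta_{t-1}\|^2+2\langle\xi_t,\zeta_{t-1}\rangle+2\|\xi_t\|^2.\end{aligned}$$
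Summing over $t$ and using (4.1), we obtain
$$\sum_{s<t}\mathbb ED_s^\gamma D_t^\gamma=-\sum_t\langle\xi_t,\zeta_{t-1}\rangle\le\sum_t\|\xi_t\|^2\le\eta\sum_t\|D_t^\gamma\|^2.$$
The last step is the Cauchy–Schwarz inequality, since a move is nontrivial with probability at most $\eta$. Furthermore,
$$\|D_t^\gamma\|^2=\sum_i\frac{\varepsilon w_{ij_t}}{a_i}\cdot\frac2k\,\sigma^2\gamma_i^2=\sum_i\frac{w_{ij_t}\gamma_i^2}{a_i}.\tag{4.2}$$
The monotone functions $u_\gamma$ and $u_a$ agree on $k\mathbb Z$, so they differ by at most $\sigma$. Hence
$$S(I)\le\sqrt{1+2\eta}\,\Big(\sum_i\frac{w_i(I)\gamma_i^2}{a_i}\Big)^{1/2}+2\sigma.$$
Choose $\gamma_i$ proportional to $a_i/w_i(I)$. The sum becomes $(\sum_ia_i/w_i(I))^{-1}$, which is at most $(\sum_ia_i\sqrt{w_i(I)})^2$ by Jensen's inequality for $t\mapsto t^{-2}$.

*Proof of (iii).* Choose the colors independently and uniformly. Each step then applies $\kappa_i$ with probability $\varepsilon\bar w/a_i$, where $\bar w:=(1+(k-1)\eta^2)/k$. From any site, the jump to the right contributes $\varepsilon\bar w\sigma$ to the mean increment of $u_a$, and the jump to the left contributes $-\varepsilon\bar w\sigma$. So $u_a(U_t)-u_a(U_0)$ is a martingale. By (4.2), its increments have variance $\bar w\ge1/k$. ∎

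We next realize all short words simultaneously in a finite graph.

**Lemma 4.2.** *For all integers $m\ge1$ and $R\ge4$, there is a finite connected graph $X$ of girth greater than $R$, with $m$ edges of each color at each vertex, and there are Euclidean valued maps $\phi,h,x_0,\dots,x_{k-1}$ on its vertices, with the following properties.*

*(i) For all $p,p'$, we have $|x_i(p)-x_i(p')|\ge a_i\eta|\phi(p)-\phi(p')|$. If $|\phi(p)-\phi(p')|^2\le R$, then $\operatorname{dist}(p,p')\le|\phi(p)-\phi(p')|^2$. In particular, each $x_i$ is injective.*

*(ii) If $p_0\cdots p_d$ is a reduced path with color word $I$ and $d\le R$, then $|x_i(p_d)-x_i(p_0)|=\rho_i(I)$ and $|h(p_t)-h(p_{t-1})|\le\sigma$. Moreover, for all $\alpha_t\in[0,1]$,*
$$\bigg|\,\Big|\sum_t\alpha_t\big(h(p_t)-h(p_{t-1})\big)\Big|-\Big\|\sum_t\alpha_tD_t\Big\|\,\bigg|\le1.\tag{4.3}$$

*Proof.* The free product of $km$ groups of order two is residually finite, so it has a finite quotient whose Cayley graph $X_0$ has girth greater than $R$. Assign each color to $m$ generators. We pass to two successive finite covers, which inherit the coloring and the girth bound.

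*STEP 1: Construction of $h$.* Take a finite probability space $\Omega$ carrying independent moves $\pi_e$, one of the appropriate color for each edge of $X_0$, and an independent $U^*$ uniform on $J$. Fix an integer $Q\ge2\pi\sigma R^2$. Consider pairs $(v,U)$, where $v$ is a vertex of $X_0$ and $U:\Omega\to\mathbb Z_{kQ}$. For each edge $e=\{v,v'\}$, join $(v,U)$ to $(v',\pi_eU)$. Let $X_1$ be the component of one pair $(v^*,U^*)$. It covers $X_0$ because the moves are involutions.

Let $c$ be the unit speed parametrization of a planar circle of length $\sigma Q$, and define
$$h(v,U):=c(u_a(U))\in L^2(\Omega;\mathbb R^2).$$
This is well defined since $u_a(y+kQ)=u_a(y)+\sigma Q$.

At every vertex of $X_1$, the residue $U\bmod k$ is obtained from $U^*$ by a permutation depending only on the moves. It is therefore uniform and independent of them. A reduced path of length at most $R$ projects to distinct edges of $X_0$, so the particle along it has the law used in Lemma 4.1. Pointwise on $\Omega$, we have $|h(p_t)-h(p_{t-1})|\le|D_t|\le\sigma$ and
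$$\big|h(p_t)-h(p_{t-1})-D_t\,c'(u_a(U_0))\big|\le2\pi\sigma R/Q\le1/R,$$
because $c$ has curvature $2\pi/(\sigma Q)$. This gives (4.3).

*STEP 2: Construction of $\phi$ and $x_i$.* We use the $\mathbb Z_2$-homology cover, as in [1]. Consider pairs $(z,\omega)$, with $z$ a vertex and $\omega$ a set of edges of $X_1$. For $e=\{z,z'\}$, join $(z,\omega)$ to $(z',\omega\triangle\{e\})$. Let $X$ be the component of one pair $(z^*,\emptyset)$, and lift $h$ to $X$.

Let $\phi(z,\omega)$ be the indicator vector of $\omega$. Obtain $x_i$ from $\phi$ by multiplying the coordinate of each edge of color $j$ by $a_i\sqrt{w_{ij}}$. The first claim of (i) is immediate. The formula for $x_i$ in (ii) holds because the path projects to distinct edges of $X_1$.

Finally, for $p=(z,\omega)$ and $p'=(z',\omega')$, the set $\omega\triangle\omega'$ has $|\phi(p)-\phi(p')|^2$ edges, and its vertices of odd degree form $\{z\}\triangle\{z'\}$. If it has at most $R$ edges, it is a forest, and hence is either empty or a path from $z$ to $z'$. In the first case $p=p'$, and in the second the path lifts to a path from $p$ to $p'$. ∎

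From now on $R=4r$, with $r$ an integer. Vertices at distance at most $2r$ are then joined by a unique geodesic, and balls of radius $r$ are trees containing these geodesics. The next lemma splits the displacement of $h$ into almost additive parts, each controlled by a single variable.

**Lemma 4.3.** *There are vectors $b_i(p,p')$, defined for $\operatorname{dist}(p,p')\le2r$, with $b_i(p,p)=0$ and*
$$|b_i(p,p')|\le(1+3\eta)|x_i(p)-x_i(p')|+1,\tag{4.4}$$
$$\Big|\sum_ib_i(p,p')-\big(h(p')-h(p)\big)\Big|\le C,\tag{4.5}$$
$$|b_i(p,p')+b_i(p',p'')-b_i(p,p'')|\le C.\tag{4.6}$$
*Here (4.6) holds whenever the three vertices lie in a ball of radius $r$.*

*Proof.* Fix an integer $\ell=\ell(a,\eta)$ with $2\sigma\le\eta^2\sqrt\ell$ and $2\sigma^2(1-q)^{-2}\le\eta^3\ell\min_ia_i^2$. Every word $W$ of length $\ell$ has $\rho_i(W)\ge a_i\eta\sqrt\ell$. Hence, by Lemma 4.1(ii),
$$S(W)\le(1+2\eta)\sum_j\rho_j(W),\qquad 2\sigma^2(1-q)^{-2}\le\eta\rho_i(W)^2.\tag{4.7}$$
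Call a subpath of length $\ell$ of the geodesic from $p$ to $p'$ a *window*. We denote a window and its word by the same letter, and write $\Delta_Wh$ for the increment of $h$ across it. Define
$$b_i(p,p'):=\frac1\ell\sum_W\alpha_i(W)\,\Delta_Wh,\qquad\alpha_i(W):=\frac{\rho_i(W)}{\sum_j\rho_j(W)}.$$

Every edge lies in at most $\ell$ windows, and all but the first and last $\ell-1$ edges lie in exactly $\ell$. Since $\sum_i\alpha_i(W)=1$, (4.5) holds with constant $2\ell\sigma$.

In (4.6) the three geodesics form a tripod. The weights $\alpha_i(W)$ do not depend on orientation, so all windows contained in one leg cancel. At most $3\ell$ windows remain, each contributing at most $\sigma$.

To prove (4.4), divide the windows into $\ell$ classes according to their starting position modulo $\ell$. The windows of one class have no common edges. By Lemma 4.1(i), the cross terms between one window and all later ones total at most $2\sigma^2(1-q)^{-2}$. Thus (4.7) gives, for each class,
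$$\begin{aligned}\Big\|\sum_W\alpha_i(W)\sum_{t\in W}D_t\Big\|^2&\le\sum_W\Big(\alpha_i(W)^2S(W)^2+\frac{2\sigma^2}{(1-q)^2}\Big)\\&\le\big((1+2\eta)^2+\eta\big)\sum_W\rho_i(W)^2\\&\le(1+3\eta)^2|x_i(p)-x_i(p')|^2.\end{aligned}$$
The last step uses Lemma 4.2(ii) and the additivity of $\rho_i^2$ under concatenation. Apply (4.3) and average over the classes. ∎

We can now define the coupling.

**Proposition 4.4.** *Let $\Theta$ be as in (2.1), let $\sqrt r\ge\Lambda/(\eta^2\min_ia_i)$, and put $A_i:=x_i(X)$ for $i\ge1$. There are a set $A_0\subset x_0(X)$ and a map $f$ on $\prod_iA_i$, with all gains equal to $1+5\eta$, such that for each vertex $p$ some $y\in A_0$ satisfies*
$$|y-x_0(p)|\le C,\qquad\big|f(y,x_1(p),\dots,x_{k-1}(p))-\Theta(h(p))\big|\le C.\tag{4.8}$$

*Proof.* Fix $p$ and $i\ge1$. By (4.4) and (4.6), all $p',p''$ within distance $r$ of $p$ satisfy
$$|b_i(p,p')-b_i(p,p'')|\le(1+3\eta)|x_i(p')-x_i(p'')|+C.$$
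Lemma 2.2 provides $\tilde b_i(p,p')$, within $C$ of $b_i(p,p')$ on this ball, which is $(1+4\eta)$-Lipschitz as a function of $x_i(p')$.

For $\mathbf p=(p_0,\dots,p_{k-1})\in X^k$, set
$$\chi(\mathbf p):=\Big(1-r^{-1/2}\max_{i\ge1}|\phi(p_i)-\phi(p_0)|\Big)_+.$$
If $\chi(\mathbf p)>0$, then $\operatorname{dist}(p_0,p_i)\le r$ for all $i$ by Lemma 4.2(i), and we define
$$\Psi(\mathbf p):=h(p_0)+\sum_{i\ge1}\tilde b_i(p_0,p_i),\qquad G(\mathbf p):=\chi(\mathbf p)\,\Theta(\Psi(\mathbf p)).$$
Otherwise we put $G(\mathbf p):=0$.

Change one entry $p_i$ to $p_i'$, and denote the resulting increments by $\Delta$. Lemma 4.2(i) and the choice of $r$ give $\Lambda|\Delta\chi|\le\eta|\Delta x_i|$. If $\chi$ vanishes at either tuple, it follows that $|\Delta G|\le\eta|\Delta x_i|$. Otherwise
$$|\Delta G|\le\eta|\Delta x_i|+|\Delta\Psi|.$$
For $i\ge1$ we have $|\Delta\Psi|\le(1+4\eta)|\Delta x_i|$. For $i=0$, both $p_0$ and $p_0'$ lie within distance $r$ of each $p_j$, $j\ge1$. By (4.6), $\Delta\Psi$ is within $C$ of
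$$h(p_0')-h(p_0)-\sum_{j\ge1}b_j(p_0,p_0'),$$
and by (4.5) this is within $C$ of $b_0(p_0,p_0')$. Together with (4.4), we obtain in all cases
$$|\Delta G|\le(1+5\eta)|\Delta x_i|\ \ (i\ge1),\qquad|\Delta G|\le(1+4\eta)|\Delta x_0|+E\ \ (i=0),\tag{4.9}$$
where $E=E(a,\eta)>0$.

Let $A_0$ be a maximal subset of $x_0(X)$ with mutual distances at least $E/\eta$. For $x_0(p_0)\in A_0$, define $f(x_0(p_0),\dots,x_{k-1}(p_{k-1})):=G(\mathbf p)$. Its gains follow from (4.9) and Lemma 2.2. Finally, $G(p,\dots,p)$ is within $C$ of $\Theta(h(p))$. Choosing $y\in A_0$ within $E/\eta$ of $x_0(p)$ and using (4.9) gives (4.8). ∎

## 5. Optimal Gains and Time Steps

The constant in (4.8) does not depend on the size of the graph. It therefore becomes negligible along a long random walk, which leads to an exact threshold.

**Theorem 5.1.** *Let $k\ge2$. A tuple $K\in(0,\infty)^k$ is universal if and only if*
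$$\sum_{j\in J}K_j^{-2}\le1.\tag{5.1}$$
*Moreover, let $L\in(0,\infty)^k$ and let $\mathcal K\subset(0,\infty)^k$ be a compact set of tuples violating (5.1). Then there exist a dimension $n$, bounded domains $A_j\subset\mathbb R^n$, and a map $f:\prod_jA_j\to\mathbb R^n$ with gains $(L_j)$, which has no extension to (3.3) with gains $(K_jL_j)$ for any $K\in\mathcal K$.*

*Proof.* By Proposition 3.2, it suffices to prove the last assertion. Rescaling the variables, we assume that all $L_j=1$.

*STEP 1: Finite sets and a single tuple.* Let $s:=\sum_jK_j^{-2}>1$ and $a_j:=K_j^{-2}/s$. Then $\sum_jK_j^2a_j^2=1/s<1$, so we can fix $\eta\in(0,1/4]$ with
$$\Gamma:=(1+5\eta)^2\sum_j\Big(\sum_iK_ia_i\sqrt{w_{ij}}\Big)^2<1-\eta.$$
Given an integer $d$, choose $m\ge d/\eta$. By (2.1), we can choose $\Lambda$ so large that $|\Theta(v)-\Theta(v')|\ge|v-v'|-1$ whenever $|v-v'|\le\sigma d$. Then take $r\ge d$ and $f$ as in Proposition 4.4. Only finitely many vectors are involved, so we regard all of them as elements of one space $\mathbb R^n$.

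Suppose that $g$ extends $f$ to (3.3) with gains $(1+5\eta)K_j$, and put $F(p):=g(x_0(p),\dots,x_{k-1}(p))$. By (4.8),
$$|F(p)-\Theta(h(p))|\le C'\quad\text{for all }p,\tag{5.2}$$
where $C'$ depends only on $K$ and $\eta$.

Across an edge of color $j$, the map $F$ changes by at most $(1+5\eta)\sum_iK_ia_i\sqrt{w_{ij}}$. For the simple random walk on $X$ with uniform start, (2.2) thus gives
$$\mathbb E|F(Z_d)-F(Z_0)|^2\le\Gamma d/k.\tag{5.3}$$

The color word $I$ of the walk is uniform. Conditionally on $I$, the event $\mathcal E$ that the walk is reduced has probability at least $1-d/m\ge1-\eta$. By Lemma 4.1(iii),
$$\mathbb E[\mathbf 1_{\mathcal E}S(I)^2]\ge(1-\eta)d/k.$$
On $\mathcal E$, we get from (4.3), the choice of $\Lambda$ and (5.2) that
$$S(I)\le|F(Z_d)-F(Z_0)|+2+2C'.$$
Taking $L^2$ norms and using (5.3),
$$\sqrt{(1-\eta)d/k}\le\sqrt{\Gamma d/k}+2+2C'.$$
This fails for large $d$. For such $d$, the map $f/(1+5\eta)$ has unit gains and no extension with gains $K$.

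*STEP 2: A compact set of tuples.* Each $K\in\mathcal K$ is strictly smaller, entry by entry, than another tuple violating (5.1). By compactness, finitely many such tuples $K^\nu$ dominate all of $\mathcal K$. Take the corresponding examples $f^\nu$ on $\prod_jA_j^\nu$ in a common dimension. Translate the sets so that, for each $j$, the $A_j^\nu$ have mutual distances greater than $\max_\nu\max|f^\nu|$.

Put $A_j:=\bigcup_\nu A_j^\nu$. Let $f:=f^\nu$ on $\prod_jA_j^\nu$, and $f:=0$ on the rest of $\prod_jA_j$. This map has unit gains. An extension with gains $K\le K^\nu$ would restrict to one of $f^\nu$, which is impossible.

*STEP 3: Passage to domains.* Choose $\beta>0$ so that all tuples in $(1+2\beta)\mathcal K$ violate (5.1), and apply Step 2 to that set. Let $A_j'$ be the union of small disjoint open balls about the points of $A_j$. Extend $f$ to a locally constant map on $\prod_jA_j'$. It has gains $1+\beta$ if the balls are small enough.

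Let $O$ be an open ball containing all $A_j'$, let $H>\max|f|/\beta$, and define the bounded domains
$$\hat A_j:=\big(A_j'\times(-1,H+1)\big)\cup\big(O\times(H,H+1)\big)\subset\mathbb R^{n+1}.$$
Set
$$\hat f\big((x_j,t_j)_{j\in J}\big):=\frac{f(x)}{1+2\beta}\prod_j(1-|t_j|/H)_+,$$
understood as zero if some $t_j\ge H$, and regard its values as elements of $\mathbb R^{n+1}$. This map has unit gains. Suppose that it has an extension with gains $K\in\mathcal K$. Restricting to $t_0=\dots=t_{k-1}=0$, projecting onto $\mathbb R^n$ and rescaling gives an extension of $f$ with gains $(1+2\beta)K$, contrary to Step 2. ∎

For the applications we use Hölder's inequality in the form
$$\sum_jc_j^{2/3}\le\Big(\sum_jc_jK_j\Big)^{2/3}\Big(\sum_jK_j^{-2}\Big)^{1/3},\qquad c_j>0.\tag{5.4}$$
The choice $K_j=c_j^{-1/3}(\sum_lc_l^{2/3})^{1/2}$ gives equality in both (5.1) and (5.4).

**Corollary 5.2.** *(i) Suppose that $f_i$ in (3.1) has positive gains $L_0$ in $x_i$ and $L_1$ in $\mathbf x_j$ on $\mathcal R_i\times\prod_{j\in\mathcal N_i}\mathcal R_j$, where $\mathcal N_i\ne\emptyset$. Put $c_0:=L_0\lambda(i)v_{\max}(i)$ and $c_1:=L_1\mathbf M(i)$. Then $g_i$ can be chosen so that condition (3.2) for agent $i$ reads*
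$$\delta t<\frac{(1-\lambda(i))v_{\max}(i)}{\big(c_0^{2/3}+c_1^{2/3}\big)^{3/2}}.\tag{5.5}$$

*(ii) Let $L_0,L_1,c_0,c_1>0$ and $0<\beta<(c_0^{2/3}+c_1^{2/3})^{3/2}$. In some dimension there is a map with gains $(L_0,L_1)$ on a product of two bounded domains, such that every global extension with gains $(K_0L_0,K_1L_1)$ has $c_0K_0+c_1K_1>\beta$.*

*Proof.* Part (i) is Proposition 3.2 with the above choice of $K$. For (ii), fix $\beta'$ strictly between $\beta$ and $(c_0^{2/3}+c_1^{2/3})^{3/2}$, and let $\delta:=(\beta'-\beta)/(c_0+c_1)$. By (5.4), Theorem 5.1 applies to
$$\mathcal K:=\{K:\ K_0,K_1\ge\delta,\ c_0K_0+c_1K_1\le\beta'\}.$$
Any nonnegative pair with $c_0K_0+c_1K_1\le\beta$ is dominated by $K+(\delta,\delta)\in\mathcal K$. ∎

**Remark 5.3.** The denominator in (5.5) is at most $\sqrt2$ times the value $c_0+c_1$ of a lossless extension, whatever the behavior of $f_i$ on the inflated set. Part (ii) shows that no choice of global extension improves it for all sets and dimensions. This concerns the sufficient condition (3.2), and does not exclude larger time steps under other feedback laws. The domains of Theorem 5.1 are valid overapproximations for initial states inside them and a short horizon, but we do not claim that they are tight ones.

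The same exponent determines which small gain certificates survive extension. Let $\mathbf L=(L_{ij})$ be an irreducible nonnegative $N\times N$ matrix, $N\ge2$. Call a nonnegative matrix $\bar{\mathbf L}$ with the same zero pattern *guaranteed* if the following holds in every dimension $n$. Any maps $f_1,\dots,f_N$ from a product of $N$ subsets of $\mathbb R^n$ to $\mathbb R^n$, whose gains are the rows of $\mathbf L$, have global extensions whose gains are the rows of $\bar{\mathbf L}$. We write $\operatorname{spr}$ for the spectral radius.

**Corollary 5.4.** *The least spectral radius of a guaranteed matrix is $\operatorname{spr}\big((L_{ij}^{2/3})_{ij}\big)^{3/2}$. Hence some guaranteed matrix satisfies the small gain condition $\operatorname{spr}(\bar{\mathbf L})<1$ if and only if $\operatorname{spr}\big((L_{ij}^{2/3})_{ij}\big)<1$.*

*Proof.* By Proposition 3.2 and Theorem 5.1, $\bar{\mathbf L}$ is guaranteed exactly when $\sum_{j:L_{ij}>0}(L_{ij}/\bar L_{ij})^2\le1$ for every $i$. For a row with one positive entry, this is Kirszbraun's theorem.

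Let $y>0$ be a Perron vector of a guaranteed matrix. Then (5.4), with $c_j=L_{ij}y_j$, gives
$$\sum_jL_{ij}^{2/3}y_j^{2/3}\le\operatorname{spr}(\bar{\mathbf L})^{2/3}y_i^{2/3}\quad\text{for all }i,$$
which proves the lower bound. Conversely, choose $y>0$ so that $(y_j^{2/3})$ is a Perron vector of $(L_{ij}^{2/3})$, and use the equality case of (5.4) in each row. The resulting guaranteed matrix has the positive eigenvector $y$ with the stated eigenvalue. ∎

## 6. Conclusions and Future Work

The auxiliary vector field of an online abstraction cannot in general inherit the gains of the dynamics on the product of the overapproximations. The factors which can be guaranteed independently of the dimension are exactly those with $\sum_jK_j^{-2}\le1$. In a fixed dimension $n\ge2$, lossless extension in the own state from a bounded open set is possible for all dynamics precisely when its closure is convex.

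The dimensions in our construction are very large, and it remains open how quickly the optimal common factor approaches $\sqrt k$ as $n$ grows. For applications, it would also be useful to determine the exact set of tuples attainable on all sets when $n=2$ or $n=3$.
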